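# Increasing domain asymptotics for covariate-based intensity estimation under unmeasured spatial confounding: minimax rates and adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson process with intensity $\rho(Z(x))b(x)$ is observed on a window of volume $n$, together with the stationary $d$-variate covariate field $Z$. The factor $b$ is unobserved and may depend on $Z$ in any way. It is only assumed to be bounded away from zero and to lie in an $s$-Hölder ball. We determine the minimax rate $n^{-\gamma}$ for estimating a positive, normalised, $\beta$-Hölder function $\rho$, with $\beta>1+d$, on a compact cube of covariate values. For Gaussian Matérn covariates of smoothness $H<\min(1,s)$,
$$1/\gamma=\max\{2+d/\beta,\ \mu,\ \mu+(d-\mu)/\beta\},\qquad \mu=2s/(s-H),$$
up to a factor $\sqrt{\log n}$ when $\mu=d$. For covariates that are constant on the cells of a Poisson–Voronoi tessellation, $1/\gamma=2+d/\beta+1/s$. The rates are attained by a generalised posterior built from explicit Gaussian distributions. We also give an estimator that needs only upper bounds on $\beta$ and $s$. It attains the exact rate when $1/\gamma>\mu$, and loses at most a factor $\log^2n$ otherwise.

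## 1 Introduction

A standard way to describe how the environment affects a point pattern is to write its intensity as $\rho(Z(x))$, where $Z$ is an observed covariate field and $\rho$ is unknown. This supposes that nothing relevant has been left out of $Z$. If an omitted factor is associated with the covariates, its effect is attributed to them, and enlarging the window does not remove the error.

Without omitted factors, the increasing domain theory is well developed. Guan [10] proved consistency of kernel estimators. Giordano, Kirichenko and Rousseau [9] obtained the posterior contraction rate $n^{-\beta/(2\beta+d)}$ for Gaussian and tessellation covariates. Dolmeta and Giordano [5] extended this to general rescaled Gaussian priors and to Besov–Laplace priors. Both data analyses in [5] point to omitted factors. Unobserved covariates are among the explanations offered for some local modes in the rainforest data. A dip in the estimated effect of temperature on wildfires is suspected to be an artefact of one hot region of prairie and cropland. This raises the question of whether, and how accurately, $\rho$ can be recovered in such situations.

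In regression, the issue is known as spatial confounding. An exposure effect can be estimated when the exposure varies on finer scales than the confounder [18, 7], and local differencing exploits this [6]. Datta and Stein [4] characterise infill estimability of a slope between Gaussian fields, and Huang [12] derives minimax rates for a slope in a spectral model. Nonlinear effects are considered in [8], where the exposure has non-spatial variation. For point processes, parametric effects have been estimated by using further point patterns with the same baseline [11], or by adjusting for observed nuisance covariates [16]. Partial identification in an additive model is studied in [19]. We know of no published minimax theory for a nonparametric covariate effect on a single confounded point pattern.

### 1.1 Main contributions

We multiply the intensity by an unknown positive $s$-Hölder field $b$, which may depend arbitrarily on $Z$. The expected number of points per unit volume stays bounded, so the complexity of $b$ grows in proportion to the sample size. We estimate $\rho$ up to scale on a compact cube, assuming that it is positive and $\beta$-Hölder with $\beta>1+d$. We treat two types of covariates from [9, 5]: Gaussian fields, here Matérn with smoothness $H<1$, and Poisson–Voronoi tessellations.

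Theorems 3.2 and 3.3 give lower and upper bounds that match, apart from a factor $\sqrt{\log n}$ in one boundary case. They have four consequences.

1. For Matérn covariates, the unconfounded rate $n^{-\beta/(2\beta+d)}$ is attainable if and only if $s/H\ge\max(\beta,1+2\beta/d)$. No polynomial rate is attainable if $s\le H$.
2. With one or two Matérn covariates and $s>H$, the rate is the slower of the unconfounded rate and $n^{-(s-H)/(2s)}$. If $d\ge3$ and $d/(d-2)<s/H<\beta$, it is polynomially slower than both.
3. For tessellations, the rate is $n^{-1/(2+d/\beta+1/s)}$ for every $s>0$. Thus $\rho$ is always estimable at a polynomial rate, but never at the unconfounded one.
4. The order of the variogram at the origin does not determine the rate. It is linear both for tessellations and for Matérn fields with $H=1/2$.

The smoothness of an unobserved field is unlikely to be known. Theorem 3.5 shows that upper bounds on $s$ and $\beta$ suffice, at a cost of at most $\log^2n$.

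Several ingredients are borrowed. Weighting points by an inverse intensity goes back to [21]. Estimating equations based on spatial derivatives appear in [3], for log-linear models. Posteriors built from moment conditions are due to [2], and were studied nonparametrically in [13]. The adaptive step combines linear aggregation [17] with Lepski's method [15]. The new steps are a stability estimate that holds simultaneously for all confounders, the use of a different spatial lag for each resolution level of $\rho$, and a construction of least favourable confounders.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limits. The examples and all proofs are in the Supplement.

## 2 Covariate-based intensity estimation under confounding

Let $Z:\mathbb R^D\to\mathbb R^d$ be a jointly measurable random field. Set $\mathcal W_n=[-n^{1/D}/2,n^{1/D}/2]^D$ and $Q=[0,1]^d$. Let $b$ be a second random field on the same probability space. Given $(Z,b)$, let $N=\{X_1,X_2,\dots\}$ be a Poisson process on $\mathcal W_n$ with intensity
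$$\lambda(x)=\rho_0(Z(x))\,b(x).\tag{2.1}$$
We observe $N$ and the restriction of $Z$ to $\mathcal W_n$. The aim is to estimate $\rho_0$ on $Q$.

Fix $L\ge2$ and the law of $Z$. Let $\mathcal P(\beta,s)$ be the collection of models (2.1) in which:

- $\rho_0:\mathbb R^d\to[0,L]$ is measurable, with $\|\rho_0\|_{C^\beta(Q)}\le L$, $\rho_0\ge1/L$ on $Q$, and $\int_Q\rho_0=1$;
- almost surely, $\|b\|_{C^s(\mathbb R^D)}\le L$ and $b\ge1/L$.

The normalisation is needed because a constant can be moved between $\rho_0$ and $b$. The conditional law of $b$ given $Z$ is otherwise unrestricted.

The likelihood used in [9, 5] has a different target in this model. If $(Z,b)$ is jointly stationary, its expected logarithm is maximised by $z\mapsto\rho_0(z)\,\mathrm E[b(0)\mid Z(0)=z]$.

## 3 Main results

### 3.1 Main notation and function spaces

We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and the Euclidean norm on $\mathbb R^D$, and $\|\cdot\|_p$ for the norm of $L^p(Q)$. For $s=k+\theta$ with $k$ an integer and $\theta\in(0,1]$, the $C^s$-norm is the sum of the supremum norms of the derivatives up to order $k$ and the $\theta$-Hölder seminorms of those of order $k$. Constants in $\lesssim$ and $\asymp$ depend only on the law of $Z$ and on fixed parameters such as $\beta,s,L$.

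For $t>0$, define the seminorm
$$[g]_t^2=t^{-d}\iint_{Q^2}(g(z)-g(z'))^2\,1\{|z-z'|\le t\}\,dz\,dz',$$
with associated bilinear form $\langle\cdot,\cdot\rangle_t$.

Fix integers $q\ge\beta$ and $m\ge s$. Degrees of polynomials are counted in each coordinate separately. For $j\ge0$, let $P_j$ be the $L^2(Q)$-projection onto piecewise polynomials of degree at most $q$ on the dyadic cubes of side $2^{-j}$. Put $P_{-1}g=\int_Qg$ and $T_j=P_j-P_{j-1}$. The $T_j$ are mutually orthogonal projections of rank $O(2^{jd})$.

Let $e$ be the first coordinate vector of $\mathbb R^D$. For a lag $r>0$ and $0\le i\le m$, set
$$Z_i(x)=Z(x+ire),\qquad \mathbf Z=(Z_0,\dots,Z_m),\qquad c_i=(-1)^{m-i}\tbinom mi .$$

### 3.2 Assumptions on the covariates

The next condition says that, over a distance $r$, the covariates change with probability of order $r^\kappa$, and then by an amount of order $r^H$.

**Condition 3.1.** The field $Z$ is stationary, and there are $H\in[0,1)$ and $\kappa\in[0,1]$, not both zero, such that the following hold.

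(a) For all $p\ge0$ and $x\in\mathbb R^D$,
$$\mathrm E\big[|Z(x)-Z(0)|^p\,1\{Z(x)\ne Z(0)\}\big]\le C_p|x|^{pH+\kappa}.$$

(b) For each $m$ and all small $r$, with $t=r^H$, there is a Borel set $\Omega_r\subseteq\{\mathbf z\in Q^{m+1}:\max_i|z_i-z_0|\le t\}$ with the following property. Writing $\mathrm E_rY=r^{-\kappa}\mathrm E[Y1\{\mathbf Z\in\Omega_r\}]$, with all fields evaluated at the origin, every continuous $g$ satisfies
$$\mathrm E_r\Big(\sum_ic_ig(Z_i)\Big)^2\gtrsim[g]_t^2,\qquad \mathrm E_r\sum_i(g(Z_i)-g(Z_0))^2\lesssim[g]_t^2,\qquad \mathrm E_r\sum_ig(Z_i)^2\lesssim\|g\|_2^2 .$$

(c) For every Borel map $F$ that vanishes outside $\Omega_r$ and takes values in a Euclidean unit ball of any dimension,
$$\int_{\mathbb R^D}\big|\operatorname{tr}\operatorname{Cov}\big(F(\mathbf Z(0)),F(\mathbf Z(x))\big)\big|\,dx\lesssim r^\kappa\log^D(1/r).$$

Appendix A verifies the condition in two cases.

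- **Matérn covariates.** The coordinates of $Z$ are independent stationary Gaussian Matérn fields with common smoothness $H\in(0,1)$. Here $\kappa=0$. The means and variances are arbitrary, so $Q$ can stand for any compact cube. The exponential covariance is the case $H=1/2$.
- **Tessellation covariates.** The field $Z$ is constant on the Voronoi cells of a unit rate Poisson process. The cell values are i.i.d., with a density on $Q$ that is bounded above and away from zero. Here $(H,\kappa)=(0,1)$.

Our procedures may use $H$, $\kappa$ and $\Omega_r$, which are features of the observed field.

### 3.3 The minimax lower bound

For $s>H$, define
$$\mu_0=\frac{2s+\kappa}{s},\qquad \mu=\frac{2s+\kappa}{s-H},\qquad \frac1\gamma=\max\Big\{\mu_0+\frac d\beta,\ \ \mu,\ \ \mu+\frac{d-\mu}\beta\Big\},\qquad \varepsilon_n=n^{-\gamma}.\tag{3.1}$$

**Theorem 3.2.** *Assume Condition 3.1, $s>H$ and $\beta>1+d$. There is $c>0$ such that, for all large $n$,*
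$$\inf_{\hat\rho}\ \sup_{\mathcal P(\beta,s)}\Pr\big(\|\hat\rho-\rho_0\|_1\ge c\,\varepsilon_n\big)\ge\frac12 ,$$
*where the infimum is over all estimators. This remains true if $b$ is required to be a translation-equivariant function of $Z$. If instead $0<s\le H$, the bound holds with $n^{-a}$ in place of $\varepsilon_n$, for every $a>0$.*

The first term in (3.1) comes from fine-scale perturbations of $\rho_0$, and gives the usual nonparametric rate when $\kappa=0$. The second comes from perturbations at a fixed resolution, which $b$ can imitate on all but the smallest spatial scales. The third comes from many fine-scale perturbations that $b$ imitates simultaneously.

For example, take four covariates with exponential covariance, $s=2$ and $\beta=6$. The first two terms each give $n^{-3/8}$, but the minimax rate is $n^{-9/26}$.

### 3.4 Posterior contraction rates

We work with $u_0=\rho_0^{-1}/\int_Q\rho_0^{-1}$. If each point receives the weight $u_0(Z(X_k))$, the weighted pattern has intensity proportional to $b$ wherever $Z\in Q$. Spatial differences nearly annihilate this function, whereas an incorrect weight leaves a rough remainder.

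We use lags from the set
$$\mathcal G_n=\big\{r\in\{2^{-1},2^{-2},\dots\}:\ r\le1/\log n,\ \ nr^{2H+\kappa}\ge\exp(\sqrt{\log n})\big\},$$
which has $O(\log n)$ elements. For $r\in\mathcal G_n$, put
$$t=r^H,\qquad \bar n=nr^\kappa,\qquad \delta_n=(\log n)^{-D-1},\qquad h=1/\big\lceil(\delta_nt\sqrt{\bar n})^{1/d}\big\rceil .$$
Let $V$ be the space of continuous functions on $Q$ that have integral zero and are polynomials of degree at most $q$ on each cube of the grid of side $h$. Define $V'$ in the same way with degree $q+1$.

Let $\chi(x)=1\{x\in\mathcal W_n,\ x+mre\in\mathcal W_n,\ \mathbf Z(x)\in\Omega_r\}$. For functions $u,f$ on $Q$, set
$$\Delta f(x)=\chi(x)\sum_ic_if(Z_i(x)),\qquad S(u,f)=\frac1{\bar n}\sum_ku(Z(X_k))\sum_ic_i\,\Delta f(X_k-ire).\tag{3.2}$$
Points with $Z(X_k)\notin Q$ contribute zero. The statistic uses the covariates at only $2m+1$ sites around each point, and involves no integration over the window.

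Write $u=1+g$, and give $g$ the standard Gaussian prior on $(V,\|\cdot\|_2)$. The generalised posterior $\Pi_r$ of $u$ at lag $r$ has density proportional to
$$\exp\Big(-\frac{\bar n}2\sup_{f\in V',\,[f]_t\le1}S(1+g,f)^2-\frac12\|g\|_2^2\Big),\qquad g\in V.\tag{3.3}$$
The supremum is a quadratic function of $g$, so $\Pi_r$ is Gaussian. Its mean $\hat u_r$ solves a linear system.

We now combine different lags. Let $J$ be the least integer with $2^{-J\beta}\le\varepsilon_n$. For $0\le j\le J$, let $r_j$ be the largest power of two not exceeding $(2^{jd}/n)^{1/(2s+\kappa)}$. For $u\in L^2(Q)$, let $\bar u$ be its truncation to the range $[L^{-2},L^2]$, and put $\Psi(u)=\bar u^{-1}/\int_Q\bar u^{-1}$. Define $\Pi(\cdot\mid N,Z)$ as the law of
$$\rho=\Psi\Big(1+\sum_{j=0}^JT_ju^{(j)}\Big),\qquad u^{(j)}\sim\Pi_{r_j}\ \text{independently}.\tag{3.4}$$
Let $\hat\rho$ be the estimator obtained by replacing each $u^{(j)}$ with $\hat u_{r_j}$.

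**Theorem 3.3.** *Assume Condition 3.1, $s>H$ and $\beta>1+d$. Put $\bar\varepsilon_n=\varepsilon_n$ if $\mu\ne d$, and $\bar\varepsilon_n=\varepsilon_n+n^{-1/\mu}\sqrt{\log n}$ if $\mu=d$. There is $C>0$ such that, for all $M>0$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P(\beta,s)}\mathrm E\,\Pi\big(\|\rho-\rho_0\|_2>M\bar\varepsilon_n\mid N,Z\big)\le C/M^2 .$$
*The same bound holds for $\Pr(\|\hat\rho-\rho_0\|_2>M\bar\varepsilon_n)$.*

Since $\|\cdot\|_1\le\|\cdot\|_2$, the two theorems identify the minimax rate in probability for both losses whenever $\bar\varepsilon_n\asymp\varepsilon_n$. In the two examples, this fails only for Matérn covariates with $d\ge3$ and $s/H=d/(d-2)$. The consequences listed in Section 1.1 follow by comparing the three terms of (3.1).

**Remark 3.4 (Clustering).** The proof uses the Poisson assumption only through the identities and bounds
$$\mathrm E\Big[\sum_kF(X_k)\,\Big|\,\mathcal F\Big]=\int_{\mathcal W_n}F\lambda,\qquad \operatorname{Var}\Big[\sum_kF(X_k)\,\Big|\,\mathcal F\Big]\lesssim\int_{\mathcal W_n}F^2,\tag{3.5}$$
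where $\mathcal F=\sigma(Z,b)$ and $F$ is any bounded $\mathcal F$-measurable random function. Theorem 3.3 therefore holds for every point process satisfying (3.5). This includes clustered processes whose conditional pair correlation function $g_2$ satisfies $\sup_x\int|g_2(x,y)-1|\,dy\le C$.

### 3.5 Adaptation to both smoothness indices

We use half of the points to find a small space that nearly contains $u_0-1$, and the other half to estimate within that space.

Split $N$ into two patterns by independent fair coin tosses. Let $\hat u_r^{(1)}$ and $\hat u_r^{(2)}$ be the means of (3.3) computed from them. Let $\mathsf P$ be the $L^2(Q)$-projection onto
$$\mathcal S=\operatorname{span}\big\{T_j\hat u^{(1)}_r:\ r\in\mathcal G_n,\ 0\le j\le\log_2n\big\}.$$
Put $\sigma_r=(\log n)^2(nr^{2H+\kappa})^{-1/2}$. Let $\hat r$ be the largest $r\in\mathcal G_n$ such that
$$\|\mathsf P(\hat u^{(2)}_r-\hat u^{(2)}_{r'})\|_2\le2\sigma_{r'}\qquad\text{for all }r'\in\mathcal G_n\text{ with }r'\le r .$$
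The estimator $\tilde\rho=\Psi(1+\mathsf P\hat u^{(2)}_{\hat r})$ depends on $m,q,L$, but not on $\beta$ or $s$.

**Theorem 3.5.** *Assume Condition 3.1. For every $\beta\in(1+d,q]$ and $s\in(H,m]$ there is $C>0$ such that, for all large $M$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P(\beta,s)}\Pr\Big(\|\tilde\rho-\rho_0\|_2>M\big(\varepsilon_n+n^{-1/\mu}\log^2n\big)\Big)\le C/M^2 .$$

Thus $\tilde\rho$ attains the exact minimax rate whenever $1/\gamma>\mu$, which is always the case for tessellations. For Matérn covariates and $m$ large enough, it also attains $n^{-\beta/(2\beta+d)}$ when there is no confounding.

## 4 Discussion

The results describe what can be learned about $\rho_0$ when an omitted factor is known only to be positive and smooth. The answer depends on the law of the local increments of the covariates, and rare large increments behave differently from frequent small ones.

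Several restrictions remain. We assume $\beta>1+d$, and we do not treat differentiable Gaussian covariates or the tails of an unbounded covariate distribution. We have not shown that the logarithmic factors in Theorems 3.3 and 3.5 are necessary. The distribution (3.4) comes from moment conditions rather than a likelihood, and we make no claim about the coverage of its credible sets. Its finite-sample behaviour has not been examined.

# Supplementary Material

## A Examples of covariate fields

### A.1 Gaussian Matérn covariates

A Matérn covariance $\Gamma$ of smoothness $H\in(0,1)$ has spectral density of order $(1+|\xi|^2)^{-H-D/2}$. It satisfies $\Gamma(0)-\Gamma(x)\sim a|x|^{2H}$ at the origin, with $a>0$. Away from the origin it is smooth, and all its derivatives decay exponentially. These are standard properties of the Bessel function defining it; see [20, Chapter 2]. Part (a) of Condition 3.1 follows from Gaussian moment bounds.

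*Part (b).* Take $\Omega_r=\{\mathbf z\in Q^{m+1}:\max_i|z_i-z_0|\le t\}$. As $r\to0$, each coordinate of $((Z_i-Z_0)/t)_{1\le i\le m}$ converges in law to a multiple of fractional Brownian motion at the times $1,\dots,m$. Its covariance with $Z_0$ is $O(t)$. The joint covariance matrix with $Z_0$ therefore has a nonsingular limit. Hence the density of $\mathbf Z$ is of order $t^{-md}$, uniformly on $\Omega_r$. The two upper bounds follow by integrating out the unused variables.

For the lower bound, let $I(z_0)=\{z\in Q:|z-z_0|\le t\}$, which has volume of order $t^d$. For any set $I$ and constant $a$,
$$\int_I(g+a)^2\ge\int_I(g-g_I)^2=\frac1{2\operatorname{vol}(I)}\iint_{I^2}(g(z)-g(z'))^2\,dz\,dz',\tag{A.1}$$
where $g_I$ is the average of $g$ over $I$. Integrate first over $z_m$, using $c_m=1$, and then over $z_1,\dots,z_{m-1}$. This gives
$$\mathrm E_r\Big(\sum_ic_ig(Z_i)\Big)^2\gtrsim t^{-2d}\int_Q\iint_{I(z_0)^2}(g(z)-g(z'))^2\,dz\,dz'\,dz_0 .$$
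If $|z-z'|\le t$, both points belong to $I(z_0)$ whenever $z_0$ is within $t/2$ of their midpoint. The right side is therefore $\gtrsim[g]_t^2$.

*Part (c).* Suppose $mr\le1$ and $|x|\ge4$. Let $\vartheta$ be smooth, equal to one on $\{|y|\le2\}$ and zero outside $\{|y|\le3\}$. The cross-covariances of $\mathbf Z(0)$ and $\mathbf Z(x)$ are unchanged if $\Gamma$ is replaced by $\Gamma\,\vartheta(\cdot-x)$. Every derivative of this function is $O(\exp(-c|x|))$. Its Fourier transform is thus bounded in modulus by $C\exp(-c|x|)$ times the spectral density.

By the Cauchy–Schwarz inequality in the spectral domain, linear combinations of $\mathbf Z(0)$ and of $\mathbf Z(x)$ have correlation at most $C\exp(-c|x|)$. For jointly Gaussian vectors, the maximal correlation over square-integrable functions equals that over linear functions [14]. The integrand in (c) is therefore at most $C\exp(-c|x|)$ for $|x|\ge4$, and at most one elsewhere. ∎

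### A.2 Poisson random tessellations

Let $p(r)$ be the probability that two sites at distance $r$ lie in different cells. We first show that $p(r)\asymp r$ for $r\le1$.

Let $R_1\le R_2$ be the distances from the origin to its two nearest nuclei. If $0$ and $re$ lie in different cells, then $R_2\le R_1+2r$. Given $R_1$, this has probability at most $Cr(R_1+2)^{D-1}$, so $p(r)\lesssim r$. Conversely, $p$ is nondecreasing because the cells are convex, and it is subadditive by stationarity. Thus $0<p(1)\le\lceil1/r\rceil p(r)$.

Part (a) follows, since $Z$ takes values in $Q$.

*Part (b).* Here $t=1$, and we take $\Omega_r=\{\mathbf z\in Q^{m+1}:z_{m-1}\ne z_m\}$. Almost surely, $\mathbf Z\in\Omega_r$ exactly when the last two sites lie in different cells. By convexity, the cell of the last site then contains none of the other sites. Given such a tessellation, $Z_m$ is independent of $Z_0,\dots,Z_{m-1}$. Every $Z_i$ has the law $\nu$ of the cell values, and is either equal to $Z_0$ or independent of it. All three bounds follow from $p(r)\asymp r$, $\operatorname{Var}_\nu(g)\asymp[g]_1^2$ and $\int g^2d\nu\lesssim\|g\|_2^2$.

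*Part (c).* The integrand is at most $p(r)$, by Cauchy–Schwarz. Suppose $mr\le1$ and $|x|\ge8$. If there is a nucleus within $|x|/2-2$ of the origin, then $\mathbf Z(0)$ is determined by the marked nuclei within $|x|/2$ of the origin. The same holds at $x$. So $\mathbf Z(0)$ and $\mathbf Z(x)$ agree with a pair of independent vectors outside an event of probability $C\exp(-c|x|)$. Finally,
$$\int\min\{r,\exp(-c|x|)\}\,dx\lesssim r\log^D(1/r).\qquad∎$$

## B A general contraction result and proofs of Theorems 3.3 and 3.5

Both upper bounds follow from one result about a single lag.

**Theorem B.1.** *Assume Condition 3.1, $s>H$ and $\beta>1+d$, and let $(\rho_0,b)$ be as in Section 2. Suppose that (3.5) holds for a $\sigma$-field $\mathcal F\supseteq\sigma(Z,b)$. Let $r\in\mathcal G_n$ and $k\ge1$. Let $T$ be an $\mathcal F$-measurable linear operator on $L^2(Q)$, of rank at most $k$, such that $\|Tg\|_2\le[g]_t$ for all $g$. Then, for large $n$, there is an event $\mathcal E$ with $\Pr(\mathcal E^c)\lesssim\delta_n$ and*
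$$\mathrm E\Big[1_{\mathcal E}\int\|T(u-u_0)\|_2^2\,d\Pi_r(u)\Big]\lesssim r^{2s}+\frac k{\bar n}.$$
*The constants and the threshold for $n$ do not depend on $r,k,T,\rho_0$ or $b$.*

Write $K=h^{-d}$, so that $\dim V'\lesssim K$. Uniformly over $\mathcal G_n$, we have $r\to0$, $h\to0$ and
$$\frac{K^2}{\bar nt^2}\asymp\delta_n^2,\qquad th^{\beta-1}\lesssim\bar n^{-1/2}.\tag{B.1}$$
The second bound is equivalent to $K^{(\beta-1-d)/d}\gtrsim1/\delta_n$. It holds because $\beta>1+d$ and $K$ grows faster than every power of $\log n$.

### B.1 Two auxiliary lemmas

**Lemma B.2.** *Let $0<t\le1$.*

*(i) For $g\in L^2(Q)$, we have $\|g-\int_Qg\|_2\lesssim[g]_t/t$ and $\|T_jg\|_2\lesssim(1+2^{-j}/t)[g]_t$.*

*(ii) If $\int_Qg=0$ and $p$ is positive and Lipschitz, then $[pg]_t\asymp[g]_t$. The constants depend only on bounds for $p$, $1/p$ and the Lipschitz constant of $p$.*

*(iii) If $f\in V'+\mathbb R$, then $\|f\|_\infty^2\lesssim K\|f\|_2^2$. Moreover, $(f(z)-f(z'))^2\lesssim K[f]_t^2$ whenever $|z-z'|\le t$.*

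*Proof.* Let $w(y)=\|g(\cdot+y)-g\|_{L^2(Q\cap(Q-y))}$, so that $[g]_\tau^2=\tau^{-d}\int_{|y|\le\tau}w(y)^2dy$. Since $Q$ is convex, $w(y)\le\ell\,w(y/\ell)$ for integers $\ell\ge1$. Taking $\ell=\lceil\tau/t\rceil$ gives $[g]_\tau\lesssim(\tau/t)[g]_t$ for $\tau\ge t$. Together with the identity in (A.1), this shows that disjoint boxes $I\subseteq Q$ with sides in $[\tau/3,\tau]$ satisfy
$$\sum_I\int_I(g-g_I)^2\lesssim(\tau/t)^2[g]_t^2,\qquad\tau\ge t.\tag{B.2}$$

(i) The first claim is (B.2) with $\tau=1$. For the second, let $\tau$ be the least power of two that is at least $\max\{t,\min(1,2^{1-j})\}$. The projection $T_j$ annihilates functions that are constant on the dyadic cubes of side $\tau$. Apply (B.2) to these cubes.

(ii) For any $g$ we have $[pg]_t\lesssim[g]_t+t\|g\|_2$, and (i) gives the upper bound. Now put $v=pg$. From $\int_Qv/p=0$ we get $|v_Q|\lesssim\|v-v_Q\|_2$. Hence $t\|v\|_2\lesssim[v]_t$ by (i), and $[g]_t=[v/p]_t\lesssim[v]_t+t\|v\|_2\lesssim[v]_t$.

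(iii) By scaling and equivalence of norms, a polynomial $f$ of bounded degree on a cube $I$ of side $h$ satisfies
$$\sup_If^2\lesssim K\int_If^2,\qquad \sup_I|\nabla f|^2\lesssim Kh^{-2}\int_I(f-f_I)^2 .$$
The first inequality gives the first claim.

If $t<h$, the second inequality and (B.2) give $\|\nabla f\|_\infty^2\lesssim Kt^{-2}[f]_t^2$. This suffices because $f$ is continuous. If $t\ge h$, then $z$ and $z'$ lie in a box $I'$ that is a union of grid cubes and has sides in $[t,3t]$. Apply the first inequality to $f-f_{I'}$, and then (B.2) with $\tau=3t$. ∎

For a function $Y$ of location, write $\mathbb A[Y]=\bar n^{-1}\int\chi(x)Y(x)\,dx$.

**Lemma B.3.** *There is an event $\mathcal A\in\sigma(Z)$ with $\Pr(\mathcal A^c)\lesssim\delta_n$ on which, for all $f\in V'+\mathbb R$,*
$$\mathbb A[(\Delta f)^2]\asymp[f]_t^2,\qquad \mathbb A\Big[\sum_i(f(Z_i)-f(Z_0))^2\Big]\lesssim[f]_t^2,\qquad \mathbb A\Big[\sum_if(Z_i)^2\Big]\lesssim\|f\|_2^2 .$$

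*Proof.* Since $\sum_ic_i=0$, the first two quadratic forms ignore constants, and the first is at most a multiple of the second. Represent them in an orthonormal basis of $(V',[\cdot]_t)$. Represent the third in an $L^2$-orthonormal basis of $V'+\mathbb R$.

Each resulting matrix has the form $\mathbb A[G(\mathbf Z)]$, where $G$ is positive semidefinite. By Lemma B.2(iii), the trace of $G$, and hence its Frobenius norm, is $O(K)$ on $\Omega_r$. By stationarity, $\mathrm E\,\mathbb A[G]$ equals $\mathrm E_rG$ times a scalar that tends to one. Condition 3.1(c) and (B.1) give
$$\mathrm E\big\|\mathbb A[G]-\mathrm E\,\mathbb A[G]\big\|_F^2\lesssim K^2\log^Dn/\bar n\lesssim\delta_n .$$
The claim follows from Condition 3.1(b) and Chebyshev's inequality. ∎

### B.2 Proof of Theorem B.1

We work on $\mathcal A$, and write $\mathrm E'$ for conditional expectation given $\mathcal F$. The spaces $V$ and $V'$ carry the inner product $\langle\cdot,\cdot\rangle_t$, and adjoints refer to it.

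**Step 1: the mean of the statistic.** For a function $u$ on $Q$, write $v_i=(\rho_0u)(Z_i(x))$ and $b_i=b(x+ire)$. By (3.5) and a change of variables,
$$\mathrm E'S(u,f)=\mathbb A\Big[\Delta f\,\sum_ic_iv_ib_i\Big].\tag{B.3}$$
Since $\sum_ic_i=0$,
$$\sum_ic_iv_ib_i=b_0\sum_ic_iv_i+v_0\sum_ic_ib_i+\sum_ic_i(v_i-v_0)(b_i-b_0).$$
As $m\ge s$, Taylor's theorem gives $|\sum_ic_ib_i|\lesssim r^s$. Therefore
$$\Big|\sum_ic_iv_ib_i-b_0\sum_ic_iv_i\Big|\lesssim r^s|v_0|+r^{\min(s,1)}\max_i|v_i-v_0|.\tag{B.4}$$

**Step 2: stability.** Define $\hat B:V\to V'$ by $\langle\hat Bg,f\rangle_t=S(g,f)$. Put $B=\mathrm E'\hat B$ and $\Xi=\hat B-B$. We show that, for some $c_*>0$,
$$[Bg]_t\ge c_*[g]_t\qquad\text{for all }g\in V.\tag{B.5}$$

Let $p$ be the piecewise multilinear interpolant of $\rho_0$ on the grid. Then $1/L\le p\le L$. Since $\beta>2$, we also have $\|\rho_0-p\|_{W^{1,\infty}}\lesssim h$; see [1, Chapter 4]. The function $f=pg-\int_Qpg$ belongs to $V'$, and $[f]_t\asymp[g]_t$ by Lemma B.2(ii).

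Apply (B.4) with $u=g$, writing $\rho_0g=pg+(\rho_0-p)g$. Where $\chi=1$ we have $|Z_i-Z_0|\le t$, and so $\sum_ic_iv_ib_i=b_0\Delta f+R$ with
$$|R|\lesssim\big(h+r^{\min(s,1)}+r^{s-H}\big)\Big(\max_i|g(Z_i)-g(Z_0)|+t|g(Z_0)|\Big).$$
The first factor is $o(1)$ because $s>H$. Lemmas B.3 and B.2(i) then give $\mathbb A[R^2]=o(1)[g]_t^2$. By (B.3) and Cauchy–Schwarz,
$$\langle Bg,f\rangle_t\ge L^{-1}\mathbb A[(\Delta f)^2]-o(1)[f]_t[g]_t\gtrsim[f]_t[g]_t .$$
This proves (B.5). The event $\mathcal A$ does not involve $b$, which is why $b$ may depend on $Z$ arbitrarily.

**Step 3: bias.** Let $u^*=1+g^*$, where $g^*\in V$ is the Lagrange interpolant of $u_0$ minus its integral. The $C^\beta$-norm of $u_0$ is uniformly bounded and $\int_Qu_0=1$. Hence $\|u^*-u_0\|_{W^{1,\infty}}\lesssim h^{\beta-1}$, and (B.1) gives
$$\|T(u^*-u_0)\|_2\le[u^*-u_0]_t\lesssim\bar n^{-1/2}.\tag{B.6}$$

Define $\zeta\in V'$ by $\langle\zeta,f\rangle_t=-S(u^*,f)$. The function $\rho_0u_0$ is constant. So for $u=u^*$ we have $|v_i-v_0|\lesssim th^{\beta-1}\lesssim\bar n^{-1/2}$ wherever $\chi=1$. By (B.3), (B.4) and Lemma B.3, which includes the bound $\mathbb A[1]\lesssim1$,
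$$[\mathrm E'\zeta]_t\lesssim r^s+\bar n^{-1/2}.\tag{B.7}$$

**Step 4: noise.** By (3.2) and (3.5),
$$\operatorname{Var}(S(u,f)\mid\mathcal F)\lesssim\bar n^{-1}\mathbb A\Big[(\Delta f)^2\sum_iu(Z_i)^2\Big].\tag{B.8}$$
Since $u^*$ is bounded, the conditional covariance operator of $\zeta$ has norm $O(1/\bar n)$.

Let $(g_\ell)$ and $(f_\ell)$ be orthonormal bases of $V$ and $V'$. Lemma B.2(i) and (iii) give the pointwise bounds $\sum_\ell g_\ell^2\lesssim K/t^2$ and $\sum_\ell(\Delta f_\ell)^2\lesssim K$. Sum (B.8) over either basis and use Lemmas B.3 and B.2(i). For $\mathcal F$-measurable unit vectors $g\in V$ and $f\in V'$, this yields
$$\mathrm E'[\Xi g]_t^2\lesssim\frac K{\bar nt^2},\qquad \mathrm E'[\Xi^*f]_t^2\lesssim\frac K{\bar nt^2}.\tag{B.9}$$
In particular, $\mathrm E'\|\Xi\|_F^2\lesssim\delta_n^2$. So $\|\Xi\|\le c_*/2$ outside an event of conditional probability $O(\delta_n^2)$. When this bound holds,
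$$[\hat Bg]_t\ge(c_*/2)[g]_t\qquad\text{for all }g\in V.\tag{B.10}$$

**Step 5: the posterior mean.** Define $\Lambda:V\to V$ by $\langle\Lambda g,g'\rangle_t=\bar n^{-1}\int_Qgg'$. By (3.3), $\hat w=\hat u_r-u^*$ minimises
$$[\hat Bw-\zeta]_t^2+\bar n^{-1}\|g^*+w\|_2^2,\qquad w\in V.$$
Put $\omega=\zeta-\hat B\hat w$ and $Y^2=[\zeta]_t^2+\bar n^{-1}\|g^*\|_2^2$. Comparison with $w=0$ gives $[\omega]_t\le Y$. Under (B.10), it follows that $[\hat w]_t\lesssim Y$. Steps 3 and 4 give $\mathrm E'Y^2\lesssim r^{2s}+K/\bar n$.

The normal equation is $\hat B^*\omega=\Lambda(g^*+\hat w)$. With $A=B^*B+\Lambda$, it implies
$$T\hat w=TA^{-1}B^*\zeta-TA^{-1}\Lambda g^*-(TA^{-1}B^*\Xi)\hat w+(TA^{-1}\Xi^*)\omega.\tag{B.11}$$
By (B.5), the operators $A^{-1}$, $A^{-1}B^*$ and $A^{-1}\Lambda^{1/2}$ have bounded norms. They are also $\mathcal F$-measurable.

Put $\eta^2=r^{2s}+k/\bar n$. By (B.7), the covariance bound for $\zeta$ and the rank bound for $T$, the first term of (B.11) has conditional mean square $O(\eta^2)$. The second term has norm $O(\bar n^{-1/2})$.

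For the last two terms, let $W=\|TA^{-1}B^*\Xi\|_F+\|TA^{-1}\Xi^*\|_F$. The restriction of $T$ to $V$ has rank $k'\lesssim\min(k,K)$. Applying (B.9) to the right singular vectors of $TA^{-1}B^*$ and $TA^{-1}$ gives $\mathrm E'W^2\lesssim k'K/(\bar nt^2)$. By Cauchy–Schwarz and (B.1),
$$(\mathrm E'[WY])^2\lesssim\frac{k'K}{\bar nt^2}\Big(r^{2s}+\frac K{\bar n}\Big)\lesssim\delta_n^2\eta^2 .$$
Hence $WY\le\eta$ outside an event of conditional probability $O(\delta_n)$.

Let $\mathcal E=\mathcal A\cap\{\|\Xi\|\le c_*/2\}\cap\{WY\le\eta\}$, so that $\Pr(\mathcal E^c)\lesssim\delta_n$. On $\mathcal E$, the last two terms of (B.11) have norm $O(\eta)$. Together with (B.6), this gives $\mathrm E[1_{\mathcal E}\|T(\hat u_r-u_0)\|_2^2]\lesssim\eta^2$.

**Step 6: the posterior spread.** The covariance operator of $\Pi_r$ is $\bar n^{-1}(\hat B^*\hat B+\Lambda)^{-1}$. By (B.10), its norm is $O(1/\bar n)$ on $\mathcal E$. Therefore $\int\|T(u-\hat u_r)\|_2^2\,d\Pi_r(u)\lesssim k/\bar n$ on $\mathcal E$, which completes the proof. ∎

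### B.3 Proof of Theorem 3.3

We have $2^J\asymp\varepsilon_n^{-1/\beta}$, so (3.1) gives $2^{Jd}/n\lesssim\varepsilon_n^{\mu_0}$. Also $nr_j^{2H+\kappa}\gtrsim n^{2/\mu}$. Thus $r_0,\dots,r_J\in\mathcal G_n$ for large $n$.

By Lemma B.2(i), Theorem B.1 applies at lag $r_j$ to a constant multiple of $T_j/(1+2^{-j}r_j^{-H})$, with $k\asymp2^{jd}$. The choice of $r_j$ makes $k/\bar n\asymp r_j^{2s}$. Let $\mathcal E$ be the intersection of the $J+1$ resulting events. Then $\Pr(\mathcal E^c)\lesssim\delta_n\log n\to0$.

Let $u=1+\sum_jT_ju^{(j)}$ as in (3.4). Taylor's theorem gives $\|u_0-P_Ju_0\|_2\lesssim2^{-J\beta}\le\varepsilon_n$. By orthogonality, averaging over both the data and the draw,
$$\mathrm E\big[1_{\mathcal E}\|u-u_0\|_2^2\big]\lesssim\varepsilon_n^2+\sum_{j=0}^J\Big(\frac{2^{jd}}n\Big)^{2/\mu_0}+\sum_{j=0}^J4^{-j}\Big(\frac{2^{jd}}n\Big)^{2/\mu}.\tag{B.12}$$
The first sum is of the order of its last term, which is $O(\varepsilon_n^2)$. The second is geometric with ratio $4^{d/\mu-1}$.

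- If $d<\mu$, it is $O(n^{-2/\mu})$. This is $O(\varepsilon_n^2)$ because $1/\gamma\ge\mu$.
- If $d>\mu$, it is of order $\varepsilon_n^{2/\beta}\varepsilon_n^{2(1/\gamma-d/\beta)/\mu}$. This is $O(\varepsilon_n^2)$ because $1/\gamma\ge\mu+(d-\mu)/\beta$.
- If $d=\mu$, it is $O(n^{-2/\mu}\log n)$.

So (B.12) is $O(\bar\varepsilon_n^2)$. By Jensen's inequality, the same bound holds for the mean $1+\sum_jT_j\hat u_{r_j}$.

Finally, $u_0$ takes values in $[L^{-2},L^2]$, so $\Psi(u_0)=\rho_0$. The map $\Psi$ is Lipschitz on $L^2(Q)$. Both claims follow from Markov's inequality. ∎

### B.4 Proof of Theorem 3.5

Given $(Z,b)$, the two patterns are independent Poisson processes of the form (2.1), with $b/2$ in place of $b$. Theorem B.1 therefore applies to each, with different constants. For the second pattern, we take $\mathcal F$ to be generated by $Z$, $b$ and the first pattern, so that $\mathsf P$ is $\mathcal F$-measurable.

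For large $n$, the space $\mathcal S$ contains $\sum_{j\le J}T_j\hat u^{(1)}_{r_j}$, where $J$ and $r_j$ correspond to the true $(\beta,s)$. By (B.12),
$$\Pr\big(\operatorname{dist}_{L^2}(u_0-1,\mathcal S)>M\bar\varepsilon_n\big)\le C/M^2+o(1).\tag{B.13}$$

The rank of $\mathsf P$ is $O(\log^2n)$. All elements of $\mathcal S$ have integral zero, so $\|\mathsf Pg\|_2\lesssim[g]_t/t$ by Lemma B.2(i). If $r\in\mathcal G_n$ and $r\le r_0$, then $r^{2s}\le1/\bar n$. Theorem B.1, applied to a multiple of $t\mathsf P$, and Markov's inequality give
$$\Pr\big(\|\mathsf P(\hat u^{(2)}_r-u_0)\|_2>\sigma_r\big)\lesssim\delta_n+\frac{\log^2n}{\bar nt^2\sigma_r^2}\lesssim\frac1{\log^2n}.$$
There are $O(\log n)$ lags. So, with probability tending to one, $\|\mathsf P(\hat u^{(2)}_r-u_0)\|_2\le\sigma_r$ for all $r\le r_0$ in $\mathcal G_n$.

Since $\sigma_r$ decreases in $r$, on this event $r_0$ satisfies the inequalities defining $\hat r$. Hence $\hat r\ge r_0$, and
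$$\|\mathsf P(\hat u^{(2)}_{\hat r}-u_0)\|_2\le3\sigma_{r_0}\lesssim n^{-1/\mu}\log^2n .$$
Because $\mathsf P1=0$, it follows that
$$\|1+\mathsf P\hat u^{(2)}_{\hat r}-u_0\|_2\le3\sigma_{r_0}+\operatorname{dist}_{L^2}(u_0-1,\mathcal S).$$
We conclude by (B.13), the bound $\bar\varepsilon_n\le\varepsilon_n+n^{-1/\mu}\log^2n$, and the Lipschitz property of $\Psi$. ∎

## C Proof of Theorem 3.2

The following lemma measures how much of a rough stationary field a smooth confounder can cancel.

**Lemma C.1.** *Let $0\le H'<s$, $\kappa\ge0$, $0<A\le1$ and $\eta>0$. Let $G$ be a measurable stationary real field with $|G|\le CA$ and*
$$\mathrm E|G(x)-G(0)|^p\le C_pA^p|x|^{pH'+\kappa}\qquad\text{for all }p\ge2,\ x\in\mathbb R^D .$$
*Then there is a field $U$, which is a translation-equivariant function of $G$, such that*
$$\|U\|_{C^s(\mathbb R^D)}\le\eta,\qquad \mathrm E(G(0)-U(0))^2\lesssim A^{(2s+\kappa)/(s-H')}.$$
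*The constant may depend on $\eta$, but not on $A$.*

*Proof.* Let $\varphi$ be a real Schwartz function whose Fourier transform equals one on $\{|\xi|\le1\}$ and vanishes outside $\{|\xi|\le2\}$. Put $\varphi_j=2^{jD}\varphi(2^j\cdot)$. Define $G_0=\varphi_0*G$ and $G_j=(\varphi_j-\varphi_{j-1})*G$ for $j\ge1$. Then $\varphi_{j+1}*G_j=G_j$. Since $\int\varphi=1$, Minkowski's inequality gives
$$\mathrm E|G_j(0)|^p\le C'_pA^p2^{-j(pH'+\kappa)},\qquad \mathrm E(G-\varphi_j*G)(0)^2\lesssim A^22^{-j(2H'+\kappa)}.\tag{C.1}$$
For $G_0$ we used the bound $|G|\le CA$.

Write $\theta=s-H'$, and let $\ell\ge0$ be the least integer with $2^{-\ell\theta}\le A$. For $j\le\ell$, let $\tilde G_j$ be the truncation of $G_j$ to $[-\tau_j,\tau_j]$, where $\tau_j=\eta'2^{-js}2^{-(\ell-j)\theta/2}$. Set
$$U=\sum_{j=0}^{\ell}\varphi_{j+1}*\tilde G_j .$$
We have $\|\varphi_{j+1}*\tilde G_j\|_{C^s}\lesssim2^{js}\tau_j$. These bounds sum to $O(\eta')$, so $\|U\|_{C^s}\le\eta$ for $\eta'$ small enough.

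Since $A\asymp2^{-\ell\theta}$, (C.1) gives
$$\mathrm E(G_j-\tilde G_j)(0)^2\le\tau_j^2\,\mathrm E|G_j(0)/\tau_j|^p\lesssim2^{-j(2s+\kappa)}\,2^{-(\ell-j)\theta p/2}.$$
Choose $p$ with $\theta p/2>2s+\kappa$. The square roots of these bounds then sum to $O(2^{-\ell(2s+\kappa)/2})$. Now
$$G-U=(G-\varphi_\ell*G)+\sum_{j=0}^{\ell}\varphi_{j+1}*(G_j-\tilde G_j).$$
By stationarity, Minkowski's inequality and (C.1), we obtain $\mathrm E(G-U)(0)^2\lesssim2^{-\ell(2s+\kappa)}\le A^{(2s+\kappa)/\theta}$. ∎

*Proof of Theorem 3.2.* Suppose first that $s>H$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with integral zero. Let $h$ now denote the reciprocal of an integer, with $h^{-d}\ge32$. For $0<a\le c\,h^\beta$ and binary arrays $\omega$, define
$$\rho_\omega(z)=1+a\sum_{k\in\{0,\dots,1/h-1\}^d}\omega_k\,\psi(z/h-k).$$
For small $c$, these functions satisfy the requirements of Section 2. By the Varshamov–Gilbert bound [22, Lemma 2.9], there are $\mathcal M\ge2^{h^{-d}/8}$ arrays at mutual Hamming distance at least $h^{-d}/8$. The corresponding functions are separated by at least $a\|\psi\|_1/8$ in $L^1(Q)$.

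The field $G=\log\rho_\omega(Z)$ satisfies $|G|\lesssim a$ and
$$|G(x)-G(0)|\lesssim a\min\big\{1\{Z(x)\ne Z(0)\},\ |Z(x)-Z(0)|/h\big\}.$$
By Condition 3.1(a), Lemma C.1 applies both with $(H',A)=(0,a)$ and with $(H',A)=(H,a/h)$. Let $U_\omega$ be the field given by the application with the smaller bound, and put $b_\omega=\exp(-U_\omega)$. For small $\eta$, the pair $(\rho_\omega,b_\omega)$ defines a model in $\mathcal P(\beta,s)$.

Reveal the whole field $Z$ to the statistician, which can only make estimation easier. Let $\mathbb P_\omega$ be the law of $(N,Z)$ in this model, and let $\mathbb P_*$ be its law under unit intensity. The intensity $\lambda_\omega=\exp(G-U_\omega)$ has a uniformly bounded logarithm. The Kullback–Leibler divergence therefore satisfies
$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_*)=n\,\mathrm E\big[(\lambda_\omega\log\lambda_\omega-\lambda_\omega+1)(0)\big]\lesssim n\min\{a^{\mu_0},(a/h)^\mu\}.\tag{C.2}$$

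By Fano's inequality, any rule for identifying $\omega$ has average error probability at least $1-(\max_\omega\mathrm{KL}(\mathbb P_\omega,\mathbb P_*)+\log2)/\log\mathcal M$. This is at least $1/2$ when the divergences are at most $h^{-d}(\log2)/32$. In that case, every estimator has $L^1$-error at least $a\|\psi\|_1/16$ with probability at least $1/2$, under one of the models.

By (C.2), each of the following choices meets this requirement for small $c$ and large $n$.

1. Take $1/h=\lceil n^{1/(\beta\mu_0+d)}\rceil$ and $a=c\,h^\beta$. Then $a\asymp n^{-1/(\mu_0+d/\beta)}$.
2. Take $h=1/32$ and $a=c\,n^{-1/\mu}$.
3. Take $1/h=\lceil n^{1/((\beta-1)\mu+d)}\rceil$ and $a=c\,h^\beta$. Then $a\asymp n^{-1/(\mu+(d-\mu)/\beta)}$.

The largest of these amplitudes is of order $\varepsilon_n$. Each $b_\omega$ is a translation-equivariant function of $Z$, so the first two claims follow.

Finally, suppose $s\le H$. Run the construction with any $s'>H$ in place of $s$. The $C^{s'}$-norm dominates a multiple of the $C^s$-norm, so the resulting models belong to $\mathcal P(\beta,s)$ for small $\eta$. The second choice gives the lower bound $n^{-(s'-H)/(2s'+\kappa)}$, whose exponent tends to zero as $s'\downarrow H$. ∎
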